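\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}{\sc Corollary}
\newcommand{\scan}{\hat\eta^{(s)}}
\newcommand{\Psep}{\Psi_{\rm sep}}

\title{Variable selection, rounding and the scan selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Butucea, Mammen, Ndaoud and Tsybakov on the pivotal
selection problem says that choosing the $s$ largest likelihood ratios is
minimax for the Hamming risk up to a factor 2. We prove it in two short steps.
This rule is Bayes among the rules that choose exactly $s$ variables, and any
rule can be rounded to one of this kind at the price of at most doubling its
loss. The proof does not use the exact minimax selector and needs no assumption
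on the two distributions. We also prove the accompanying exact minimax
statements. Finally, we replace the Berry--Esseen argument in the comparison
with separable selectors by a variance computation, which gives a sharper bound
without the monotone likelihood ratio property.
\end{abstract}

\section{Introduction}

Let $P_0$ and $P_1$ be probability measures on a measurable space, with
densities $f_0$ and $f_1$ relative to a $\sigma$-finite measure $\mu$. For
$1\le s<d$, write $\Theta=\Theta_d(s)$ for the set of binary vectors of length
$d$ with exactly $s$ ones. The data $X=(X_1,\dots,X_d)$ have independent entries
$X_j\sim P_{\eta_j}$, where $\eta\in\Theta$ is unknown. Recovering $\eta$ is
called the \emph{pivotal selection problem} in \cite{BMNT}.

A \emph{selector} $\tilde\eta$ is a measurable $\{0,1\}^d$-valued function of
$X$ and, possibly, of an independent auxiliary variable whose law does not
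depend on $\eta$. It may have any number of ones. With $|a-b|=\sum_j|a_j-b_j|$
the Hamming distance, the minimax risk is
\[
R=\inf_{\tilde\eta}\,\sup_{\eta\in\Theta}\mathbf E_\eta|\tilde\eta-\eta|.
\]
A second criterion is the probability of wrong recovery
$\mathbf P_\eta(\tilde\eta\ne\eta)$.

Put $L_j=f_1(X_j)/f_0(X_j)$, with $L_j=\infty$ whenever $f_0(X_j)=0$. The
\emph{scan selector} $\scan\in\Theta$ has its ones at the $s$ largest values
$L_j$, ties being broken uniformly at random. Let $e(s)\in\Theta$ have its ones
in the first $s$ positions. The central result of Butucea, Mammen, Ndaoud and
Tsybakov \cite[Theorem 4]{BMNT} is that
\begin{equation}\label{main}
\tfrac12\,\mathbf E_{e(s)}|\scan-e(s)|\ \le\ R\ \le\ \mathbf E_{e(s)}|\scan-e(s)|
\end{equation}
when $s\ge2$ and the $L_j$ are almost surely distinct. They also identify an
exactly minimax selector for each of the two criteria, and compare $R$ with the
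risk of the best separable selector. Our main purpose is to give a short proof
of \eqref{main}.

The argument for \eqref{main} in \cite{BMNT} first computes the Bayes selector.
It then compares this selector with $\scan$ through an inequality between
elementary symmetric polynomials, and ends with a count of false negatives for
both selectors. We need none of these steps: a selector with the wrong number
of ones is handled by the triangle inequality. This also closes a gap, since the
polynomial inequality is false as stated (see the Appendix).\footnote{Statement
numbers and comments refer to the arXiv version of \cite{BMNT}. We have not been
able to consult the text of the journal version.}

The two tools in our proof are classical. Exchanging two coordinates to show
that the natural rule is the best one of a prescribed size goes back to the
ranking and selection literature \cite{BG,Lehmann,Eaton}. Gao and Stoev
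\cite{GS} proved Bayes optimality of that rule for the probability of wrong
recovery, and an exchange also underlies the first assertion of
\cite[Proposition 3]{BMNT}. Moving an estimator to the nearest point of the
parameter set is a standard device in minimax theory
\cite[Section 2.2]{Tsybakov}. A related factor 2 inequality, restricted to
thresholding selectors, is \cite[Proposition 6]{BMNT}, which is used there for
upper bounds. Our observation is that these two tools alone give \eqref{main}.

The comparison of separable and permutation invariant rules was begun by Hannan
and Robbins \cite{HR}; see \cite{LH} for recent results under squared loss.
Non-asymptotic bounds for the Hamming loss over vectors with at most $s$ ones
are due to \cite{BNST}. On $\Theta$, such a bound is derived in
\cite[Theorem 8]{BMNT} from \eqref{main} and the Berry--Esseen theorem, under
the following monotone likelihood ratio condition.

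\smallskip
\noindent\textbf{MLR property.} \emph{The observations are real, $f_0$ and $f_1$
are positive on the same set $D$, and $f_1/f_0$ is strictly increasing on $D$.}
\smallskip

Section \ref{s:bayes} treats the exact minimax selector. Section \ref{s:scan},
which does not depend on it, proves \eqref{main} and the exact optimality of
$\scan$ for wrong recovery. Section \ref{s:mlr} specializes to MLR models, and
Section \ref{s:sep} deals with separable selectors. Together they cover
Theorems 2--8 of \cite{BMNT}, and no proof relies on a result of the cited
papers. We do not revisit the applications to location models and group
sparsity.

\section{Optimal selectors for the pivotal selection problem}

Unless stated otherwise, $P_0$, $P_1$ and $1\le s<d$ are arbitrary. The symbols
$\mathbb P$ and $\mathbb E$ refer to the model in which $\eta$ is first drawn
uniformly from $\Theta$, and ``Bayes'' always refers to this prior. The
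likelihood and the posterior inclusion probabilities are
\[
p_\eta=\prod_{j=1}^d f_{\eta_j}(X_j),\qquad
q_j=\mathbb P(\eta_j=1\mid X)=\frac1Z\sum_{\eta\in\Theta:\,\eta_j=1}p_\eta,
\]
where $Z=\sum_{\eta\in\Theta}p_\eta$ is almost surely positive. Conditioning on
auxiliary randomization as well leaves the posterior unchanged, so randomized
selectors need no separate treatment.

Call a selector \emph{symmetric} if permuting the observations permutes its
components in the same way (in law, if it is randomized). The scan selector is
symmetric. Any two elements of $\Theta$ differ by a permutation, so the loss of
a symmetric selector has the same law under every $\mathbf P_\eta$. For either
criterion, its maximal risk and its average risk therefore both equal its risk
at $e(s)$. Since the maximal risk of any selector is at least its average risk,
a symmetric Bayes selector is minimax.

\subsection{Minimax and Bayes selector for the Hamming risk}\label{s:bayes}

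The selector in \cite[Theorems 2 and 3]{BMNT} has components
\[
\eta^{**}_j=\mathbf 1\Big\{\sum_{\eta\in\Theta:\,\eta_j=1}p_\eta\ge
\sum_{\eta\in\Theta:\,\eta_j=0}p_\eta\Big\},
\]
that is, $\eta^{**}_j=\mathbf 1\{q_j\ge1/2\}$ almost surely.

\begin{theorem}\label{t:bayes}
For the Hamming risk, $\eta^{**}$ is Bayes and minimax, and
\[
R=\inf_{\tilde\eta}\mathbb E|\tilde\eta-\eta|=\mathbf E_{e(s)}|\eta^{**}-e(s)|.
\]
\end{theorem}

\begin{proof}
Given $X$, choosing variable $j$ is an error with probability $1-q_j$, and
leaving it out is an error with probability $q_j$. For every $j$, $\eta^{**}$
takes the cheaper option, so it is Bayes. It is also symmetric.
\end{proof}

\subsection{Optimality of the scan selector}\label{s:scan}

We now come to the main theorem.

\begin{theorem}\label{t:main}
The inequalities \eqref{main} hold for all $P_0$, $P_1$ and all $1\le s<d$.
\end{theorem}

\begin{proof}
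The upper bound holds because $\scan$ has constant risk on $\Theta$. The lower
bound takes two steps.

\emph{Exchange.} Suppose that $L_i\ge L_j$, and let $\tau$ exchange coordinates
$i$ and $j$. Then $f_1(X_i)f_0(X_j)\ge f_0(X_i)f_1(X_j)$, so that
\begin{equation}\label{swap}
p_\eta\ge p_{\tau\eta}\qquad\text{whenever }\eta_i=1,\ \eta_j=0.
\end{equation}
The sum of $p_\eta-p_{\tau\eta}$ over these $\eta\in\Theta$ is $Z(q_i-q_j)$.
Hence $q_i\ge q_j$, and $\scan$ picks $s$ largest values among $q_1,\dots,q_d$.
It therefore minimizes, over $b\in\Theta$, the posterior loss
\[
\mathbb E\big(|b-\eta|\bigm|X\big)=2s-2\sum_{k=1}^d b_kq_k .
\]

\emph{Rounding.} Given any selector $\tilde\eta$, let $\bar\eta$ be a point of
$\Theta$ nearest to it (say, the lexicographically first). Since $\eta$ also
lies in $\Theta$,
\[
|\bar\eta-\eta|\le|\bar\eta-\tilde\eta|+|\tilde\eta-\eta|\le2|\tilde\eta-\eta|.
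\]
The two steps together give
\[
\mathbf E_{e(s)}|\scan-e(s)|=\mathbb E|\scan-\eta|
\le\mathbb E|\bar\eta-\eta|
\le2\,\mathbb E|\tilde\eta-\eta|
\le2\sup_{\eta\in\Theta}\mathbf E_\eta|\tilde\eta-\eta|.\qedhere
\]
\end{proof}

The same exchange settles the second criterion.

\begin{theorem}\label{t:wrong}
For the probability of wrong recovery, $\scan$ is Bayes and minimax, and
\[
\inf_{\tilde\eta}\,\sup_{\eta\in\Theta}\mathbf P_\eta(\tilde\eta\ne\eta)
=\inf_{\tilde\eta}\mathbb P(\tilde\eta\ne\eta)
=\mathbf P_{e(s)}\big(\scan\ne e(s)\big).
\]
\end{theorem}

\begin{proof}
If $b\in\Theta$ differs from $\scan$, there is an index $i$ chosen only by
$\scan$ and an index $j$ chosen only by $b$. Exchanging these coordinates brings
$b$ closer to $\scan$ and, by \eqref{swap}, does not decrease $p_b$. Repeating
this shows that $\scan$ is a posterior mode, hence Bayes. It is also symmetric.
\end{proof}

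The event $\{\scan\ne e(s)\}$ occurs exactly when one of the first $s$ variables
is not chosen. If the $L_j$ are distinct, this is the event
$\{\min_{j\le s}L_j\le\max_{j>s}L_j\}$. Since
$\mathbf 1\{\tilde\eta\ne\eta\}\le|\tilde\eta-\eta|$, Theorem \ref{t:wrong}
shows that its probability under $\mathbf P_{e(s)}$ is also a lower bound on
$R$. This gives \cite[Theorems 5 and 6]{BMNT}.

\subsection{The case of MLR models}\label{s:mlr}

Under the MLR property the $L_j$ and the $X_j$ are in the same order. Theorems
\ref{t:main} and \ref{t:wrong} then apply to the rule that picks the $s$ largest
observations, which yields \cite[Theorem 7]{BMNT}.

Even for these models, no constant smaller than 2 works for all $d$ and $s$.
Take $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(a,1)$ with $a>0$. The scan
selector does not depend on $a$. As $a\to0$, the law of $X$ tends in total
variation to $P_0^{\otimes d}$, under which $\scan$ is uniform on $\Theta$. The
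risk of $\scan$ thus tends to $2s(1-s/d)$, whereas choosing no variable shows
that $R\le s$.

\subsection{Comparison with the best separable selector}\label{s:sep}

A selector is separable if its $j$th component depends on $X_j$ alone. The best
one \cite{BNST} has components $\mathbf 1\{sf_1(X_j)\ge(d-s)f_0(X_j)\}$. Adding
its expected numbers of false negatives and false positives, we see that its
risk at every $\eta\in\Theta$ is
\[
\Psep(d,s)=\int g\,d\mu,\qquad g=\min\{sf_1,(d-s)f_0\}.
\]
To bound $R$ from below, we split off the common part $g$ of the two weighted
densities and reveal the label of each observation that does not come from it.
The splitting is the one used in maximal coupling and in the erasure
decomposition of binary channels \cite{RU}. Revealing part of the support is
also a familiar device; see, for example, \cite{SC}.

\begin{theorem}\label{t:sep}
For all $P_0$, $P_1$ and $1\le s<d$, with $\psi=\Psep(d,s)$,
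\[
\psi-\sqrt{\psi/2}\ \le\ R\ \le\ \psi .
\]
\end{theorem}

\begin{proof}
The upper bound is given by the separable selector. For the lower bound, put
$c_1=s$ and $c_0=d-s$. Given $(\eta,X)$, mark each index $j$ independently with
probability
\[
\frac{g(X_j)}{c_{\eta_j}f_{\eta_j}(X_j)}\le1 .
\]
Let $M$ be the set of marked indices, and let $U$ and $V$ count those with
$\eta_j=1$ and $\eta_j=0$, respectively. Given $\eta$, index $j$ is marked with
probability $\psi/c_{\eta_j}$. Thus $U$ and $V$ are independent binomial
variables, each with mean $\psi$ and variance at most $\psi$.

Condition on $X$, $M$ and $(\eta_j)_{j\notin M}$. This determines $U$ and $V$,
because $\eta$ has exactly $s$ ones. The marked coordinates contribute the
factor
\[
s^{-U}(d-s)^{-V}\prod_{j\in M}g(X_j)
\]
to the likelihood of $(X,M)$, wherever the $U$ ones are placed in $M$. All
placements are therefore equally likely. At each $j\in M$, any selector then
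errs with conditional probability at least $\min(U,V)/(U+V)$. Summing over
$j\in M$ and taking expectations, we obtain
\[
R\ge\mathbb E\min(U,V)=\psi-\tfrac12\,\mathbb E|U-V|
\ge\psi-\tfrac12\sqrt{\operatorname{Var}(U-V)}
\ge\psi-\sqrt{\psi/2}.\qedhere
\]
\end{proof}

In particular, $R/\Psep(d,s)\to1$ along any sequence of models for which
$\Psep(d,s)\to\infty$.

To recover the formulation of \cite{BMNT}, assume the MLR property and $s\ge2$.
Let $F_0$ and $F_1$ be the distribution functions of $P_0$ and $P_1$, and put
\[
\Psi(t)=(s-1)F_1(t)+(d-s)(1-F_0(t)).
\]

\begin{corollary}\label{c:sep}
Let $t_1$ be a point where the two terms of $\Psi$ are equal. If
$\Psi(t_1)\ge4$, then
\[
R\ \ge\ \tfrac14\Psi(t_1)\ \ge\ \tfrac14\Psep(d-1,s-1).
\]
Moreover, $\Psep(d-1,s-1)=\Psi(t_2)$ if $t_2\in D$ solves
$(s-1)f_1(t_2)=(d-s)f_0(t_2)$.
\end{corollary}

The deduction from Theorem \ref{t:sep} is in the Appendix. The corollary
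contains \cite[Theorem 8]{BMNT}, where the constant is $1/20$ and it is assumed
that $\Psi(t_1)\ge24$ and $s\le(d+2)/3$.

\appendix
\section{Complements to Section 2}

\noindent\textbf{Proof of Corollary \ref{c:sep}.}
Write $\psi=\Psep(d,s)$. If $sf_1\ge(d-s)f_0$ throughout $D\cap(t_1,\infty)$,
then $\psi\ge(d-s)(1-F_0(t_1))$. Otherwise the MLR property gives
$sf_1<(d-s)f_0$ throughout $D\cap(-\infty,t_1]$, and then $\psi\ge sF_1(t_1)$.
In both cases $\psi\ge\Psi(t_1)/2\ge2$. Hence $\sqrt{\psi/2}\le\psi/2$, and
Theorem \ref{t:sep} gives $R\ge\psi/2\ge\Psi(t_1)/4$. Finally, for every $t$,
\[
\Psi(t)=\int_{(-\infty,t]}(s-1)f_1\,d\mu+\int_{(t,\infty)}(d-s)f_0\,d\mu
\ge\int\min\{(s-1)f_1,(d-s)f_0\}\,d\mu .
\]
The last integral is $\Psep(d-1,s-1)$, and the MLR property gives equality at
$t=t_2$. \qed

\medskip
\noindent\textbf{A counterexample to Lemma 2 of \cite{BMNT}.}
That lemma, on which the original proof of \eqref{main} rests, asserts for
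$s\ge2$ that
\[
\sum_{|S|=s,\ j\notin S}\ \prod_{k\in S}L_k\ >\
L_{(s),-j}\sum_{|S|=s-1,\ j\notin S}\ \prod_{k\in S}L_k,
\]
where $L_{(s),-j}$ is the $s$th largest of the $L_k$ with $k\ne j$. It is used
to conclude that $\eta^{**}$ only chooses variables that $\scan$ chooses.

Take $d=3$, $s=2$, $(L_1,L_2,L_3)=(4,3,2)$ and $j=3$. The left side is $12$ and
the right side is $21$. Moreover, $(q_1,q_2,q_3)=(20,18,14)/26$, so $\eta^{**}$
chooses all three variables. Both facts persist if the $L_k$ are slightly
perturbed and if further, sufficiently small, likelihood ratios are appended.
They therefore occur with positive probability in the Gaussian shift model with
$s=2$ and any $d\ge3$. The source of the error is that the map from
$(s-1)$-sets to $s$-sets in the proof of the lemma is not injective. By
Theorem \ref{t:main}, the conclusion \eqref{main} is nevertheless correct.

\end{document}
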